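# Sharp Worst-Case Thresholds for the Margins of Ancilla-Free Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

State discrimination limits the margin of a quantum classifier, but does not say whether a given model reaches the limit. We study this question for a quantum neural network (QNN) that applies an arbitrary unitary to its $n$ input qubits, uses no ancilla, and measures $\log_2k$ qubits. The benchmark is the best *balanced* measurement, one whose $k$ outcomes are equally likely on the maximally mixed state. Let $N=2^n$. For two classes and any $2N-\omega(\sqrt{N\log N})$ states, pure or mixed, we prove that the QNN reproduces all sample margins of any balanced measurement, up to a common factor $1-o(1)$. Yet there are $2N$ pure states that a balanced measurement separates and no such QNN does. For a fixed power of two $k\ge4$, the threshold is $N$ instead. For fixed $\eta>0$ and large $N$, a constant fraction of the margin is attained on any $(1-\eta)N$ states, while no positive fraction can be guaranteed on $N+1$ states. The results concern existence and do not bound circuit depth.

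## 1 Introduction

Margins have become a useful way to explain generalization in quantum machine learning. Hur and Park (2024) bounded the error of a QNN in terms of its margin distribution, and Ryu et al. (2026) continued this approach for encoded classical data. Such bounds help only if the model can reach large margins. Hur and Park showed that, for two classes, the mean margin is at most the trace distance between the weighted class averages. Equality holds when the trained circuit performs the Helstrom measurement.

We ask for the converse: **how much of the margin allowed by state discrimination can a QNN attain, on all training states at once?** Discrimination optimizes over a convex set of positive operator-valued measures (POVMs). A unitary followed by a fixed projective readout explores only one orbit of extreme points of that set. Additive approximation does not settle the question, because the optimal margin may be smaller than the approximation error.

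Several lines of work come close. Naimark's dilation fits inside the input space if the states are supported on a subspace of dimension $N/k$. This covers $N/k$ pure states, but no state of full rank. For two classes, the attainable outputs form a joint higher numerical range. This set is convex for three Hermitian matrices and can be nonconvex for four (see Chan et al., 2021, Propositions 3.1–3.2 and Example 3.3).

Building on Pataki (1998), Tantipongpipat et al. (2019) round a convex relaxation to a rank-$d$ projection with ratio $1-O(\sqrt m/d)$ for $m$ positive semidefinite objectives. Margins are signed, and for signed constraints their guarantee is additive. Kotowski and Oszmaniec (2025) simulate any POVM with constant visibility, but use a random mixture of projective measurements. Gil-Fuster et al. (2024) prove memorization results under conditioning assumptions on the states.

In this work we use a single projective measurement and assume nothing about the states. Our contributions, all for unrestricted unitaries and balanced POVMs, are the following.

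- For two classes, the worst-case attainable fraction of the margin falls from $1-o(1)$ to nothing at $m=(2-o(1))N$ states. For $5\le m\le N/2$, the lost fraction is $\Theta(\sqrt m/N)$.
- For a fixed power of two $k\ge4$, the fraction falls from a positive constant to nothing at $m=(1-o(1))N$. For $k=4$, it stays bounded away from one even with four states.
- The largest $m$ for which every $m$ states with linearly independent traceless parts can be fitted with all binary labelings is $(2-o(1))N$, although the unitary has $N^2$ parameters.

## 2 Attainable Margins of Quantum Neural Networks

### 2.1 Multiclass Classification without Ancillas

Let $N=2^n\ge4$, and let $k$ be a power of two with $2\le k\le N$. A POVM $F=(F_i)_{i=1}^k$ defines the classifier $h_F(\rho)=(\operatorname{Tr}F_i\rho)_{i=1}^k$. Its margin on $(\rho,y)$ is $h_F(\rho)_y-\max_{i\ne y}h_F(\rho)_i$. We call $F$ *balanced* if $\operatorname{Tr}F_i=N/k$ for every $i$.

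A QNN applies $U\in\mathrm U(N)$ and measures $\log_2k$ qubits in the computational basis. The resulting POVMs are exactly the balanced projective measurements $P=(P_i)$. Any mixture of QNNs is also balanced, which makes balanced POVMs a natural benchmark.

For a sample $S=\{(\rho_j,y_j)\}_{j=1}^m$, let $\gamma_{\rm QNN}(S)$ be the largest minimum margin of a QNN. Let $\gamma^*(S)$ be the same quantity for balanced POVMs. The worst-case attainable fraction is
$$
\kappa_k(m,N)=\inf\left\{\frac{\gamma_{\rm QNN}(S)}{\gamma^*(S)}:\ |S|\le m,\ \gamma^*(S)>0\right\}.
$$

We say that a QNN $P$ *reproduces $F$ with visibility $\nu\ge0$* if
$$
\operatorname{Tr}P_i\rho_j=\nu\operatorname{Tr}F_i\rho_j+\frac{1-\nu}{k}\qquad\text{for all }i,j.\tag{1}
$$
Every sample margin is then multiplied by exactly $\nu$, whatever the labels. In particular, for $\nu>0$ the empirical margin losses satisfy $\hat R_{\nu\gamma}(h_P)=\hat R_\gamma(h_F)$ at every level $\gamma$.

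For two classes we also use labels $y=\pm1$ and the observable $A=F_1-F_2$, so that the margin is $y\operatorname{Tr}A\rho$. Balanced POVMs correspond to traceless Hermitian contractions, and QNNs to those with $A^2=I$.

We write $\|\cdot\|_\sigma$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. A subspace and its orthogonal projection share a symbol. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Margin Reproduction Theorems

Let $X$ be the real span of the matrices $\rho_j-I/N$. Equation (1) says that $P_i-\nu F_i$ is orthogonal to $X$. For two classes, Brouwer's theorem reduces this system to a family of inequalities. It suffices to choose a projection $P_1(H)$ continuously on the unit ball of $X$ so that it nearly maximizes $\operatorname{Tr}HP_1$ on the sphere.

The exact maximizer is discontinuous where eigenvalues cross. We instead move a generic subspace by $e^{sH}$ and let $s$ grow. A dimension count shows that the limit misses only $O(\sqrt m)$ eigenvalues. For $m\le N/2$, these all lie in the middle of the spectrum, where they are small. For larger $m$, we protect the large eigenvalues by rotating their eigenvectors towards a fixed small subspace. A second dimension count makes this rotation continuous almost up to $m=2N$.

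**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Consider any $m<2N$ states and any balanced two-outcome POVM $F$. For every $0\le\nu\le1-\delta$, some QNN reproduces $F$ with visibility $\nu$, where*
$$
\delta=\frac{C\sqrt{N\ln N}}{2N-m}.\tag{2}
$$
*If $m\le N/2$, one may instead take $\delta=6\sqrt m/N$.*

With more classes, we construct a measurement that is almost uninformative on the sample, but whose outputs can be moved in every admissible direction at a rate independent of $N$. The construction spends half of the Hilbert space on each of these two properties. Each half has real dimension $N$, which accounts for the smaller threshold.

**Theorem 2.2.** *For every power of two $k$ and every $\eta\in(0,1)$, there are $\nu_0>0$ and $N_0$ with the following property. If $N\ge N_0$, then on any $m\le(1-\eta)N$ states, every balanced $k$-outcome POVM is reproduced by some QNN with visibility $\nu_0$.*

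Thus $\kappa_2\ge1-\delta$ when $\delta\le1$, and $\kappa_k\ge\nu_0$ in the range of Theorem 2.2. The theorems also apply to randomized labels.

**Corollary 2.3.** *Assume the conditions of Theorem 2.1 with $\delta<1$, or those of Theorem 2.2. If the matrices $\rho_j-I/N$ are linearly independent, then every labeling is fitted by some QNN with positive margin.*

*Proof.* Choose $A_i\in X$ with $\operatorname{Tr}A_i\rho_j=\mathbb 1(y_j=i)-1/k$. Then $\sum_iA_i=0$. For small $t>0$, the operators $I/k+tA_i$ form a balanced POVM with margin $t$. Apply the theorem. ∎

Both theorems are proved in the Appendix.

## 3 Samples on Which the Margin Is Lost

### 3.1 The Two Thresholds

A projective measurement obeys quadratic identities that a general POVM does not. With two classes, the vector $Ae_1$ has length one. With more classes, the vectors $P_ie_1$ have real inner products. About $2N$ states expose the first identity, and about $N$ expose the second.

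**Theorem 3.1.**

*(a) There is a binary sample of $2N$ pure states with $\gamma_{\rm QNN}<0<\gamma^*$.*

*(b) For $k\ge4$, we have $\kappa_k(N+1,N)\le0$.*

*Proof.* (a) In $e_1^\perp\cong\mathbb R^{2N-2}$, take a simplex with vertices $b_1,\dots,b_{2N-1}$ that contains a ball of radius $r>0$ about zero. We may assume $|\langle e_2,b_j\rangle|>|\langle e_3,b_j\rangle|$ for all $j$: start with no vertex orthogonal to $e_2$, and stretch that coordinate.

Give $e_1$ the label $-1$, and give the normalized vectors $e_1+\epsilon b_j$ the label $+1$. For any $\epsilon>0$, the observable $\frac12\operatorname{diag}(-t,1+t,-1,0,\dots,0)$ separates this sample when $t>0$ is small enough.

Suppose that $A^2=I$ and all margins are nonnegative. Write $Ae_1=ae_1+u$ with $u\perp e_1$. Then $a\le0$ and $a^2+\|u\|_2^2=1$. Some $j$ has $\operatorname{Re}\langle b_j,u\rangle\le-r\|u\|_2$, and its margin condition gives
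$$
\min(1,2\epsilon r)\le|a|+2\epsilon r\|u\|_2\le\epsilon^2\|b_j\|_2^2 .
$$
This is impossible for small $\epsilon$.

(b) Let $\omega=e^{2\pi\mathrm i/3}$ and $0<\epsilon\le1$. For $b\perp e_1$, put $\rho(b)=I/N+(be_1^\dagger+e_1b^\dagger)/(2N^2)$. Class 1 consists of the $N-1$ states with
$$
b=\epsilon\omega e_2+\mathrm ie_l\quad(3\le l\le N),\qquad b=\epsilon\omega e_2-\mathrm i\sum_{l\ge3}e_l .
$$
Each class $y\in\{2,3\}$ has one state, with $b=\epsilon\omega^ye_2$. Every balanced POVM satisfies
$$
\operatorname{Tr}F_i\rho(b)=1/k+N^{-2}\operatorname{Re}\langle b,F_ie_1\rangle .
$$
Take $F_i=(I+\omega^ie_2e_1^\dagger+\bar\omega^ie_1e_2^\dagger)/k$ for $i\le3$, and $F_i=I/k$ otherwise. This shows $\gamma^*\ge\epsilon/(kN^2)$.

Suppose that a QNN has margin $t\epsilon/N^2>0$, and put $z_i=\langle e_2,P_ie_1\rangle$. After averaging the conditions of class 1, we have $\operatorname{Re}[\bar\omega^y(z_y-z_i)]\ge t$ for distinct $y,i\le3$. Each vertex of the triangle $z_1z_2z_3$ is therefore at distance at least $t$ from the opposite side. Let $\ell$ be the length of the longest side. The altitude to that side has its foot on the side, so twice the area is at least $t\ell$.

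Let $u=(P_1-P_2)e_1$ and $v=(P_1-P_3)e_1$. The conditions of class 1 give $\operatorname{Im}u_l\ge-\epsilon\ell$ for $l\ge3$, and $\sum_{l\ge3}\operatorname{Im}u_l\le\epsilon\ell$. Hence $\sum_{l\ge3}|\operatorname{Im}u_l|\le2N\epsilon\ell$, and the same holds for $v$. Both vectors have norm at most one, and $u_1$, $v_1$ and $\langle u,v\rangle$ are real. Twice the area is thus
$$
|\operatorname{Im}\bar u_2v_2|=\Big|\sum_{l\ge3}\operatorname{Im}\bar u_lv_l\Big|\le4N\epsilon\ell .
$$
It follows that $\gamma_{\rm QNN}/\gamma^*\le4kN\epsilon$. Let $\epsilon\to0$. ∎

The strict inequalities in (a) survive small perturbations. Since $2N\le N^2-1$, a generic perturbation among pure states makes the traceless parts linearly independent. The binary case of Corollary 2.3 therefore fails at $m=2N$.

### 3.2 Losses below the Thresholds

The rate $\sqrt m/N$ in Theorem 2.1 is optimal, and the visibility in Theorem 2.2 cannot in general tend to one. The first construction below extends Example 3.3 of Chan et al. (2021).

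**Theorem 3.2.**

*(a) For $5\le m\le N^2$, we have $\kappa_2(m,N)\le1-\sqrt m/(4N)$.*

*(b) For every $N$, we have $\kappa_4(4,N)\le33/35$.*

*Proof.* (a) Let $r$ be the largest even integer with $r^2<m$, so that $\sqrt m/2\le r<N$. Let $A$ be traceless, zero on an $r$-dimensional subspace $V$, and with eigenvalues $\pm1$ on $V^\perp$. Let $K_0,\dots,K_{r^2}$ be the vertices of a simplex with centroid zero in the space of Hermitian matrices on $V$. For arbitrary labels and small $s>0$, take
$$
\rho_j=I/N+sy_j\big(\epsilon A+K_j-(\operatorname{Tr}K_j)I/N\big).
$$
The observable $A$ has margin $s\epsilon(N-r)$.

A QNN observable $R$ has mean margin $s\epsilon\operatorname{Tr}RA$. If all its margins are nonnegative, then $VRV=O(\epsilon)$ as $\epsilon\to0$. Since $R^2=I$,
$$
2N-r-2\operatorname{Tr}RA=\|R-A\|_2^2\ge\|VRV\|_2^2+2\|V^\perp RV\|_2^2=2r-\|VRV\|_2^2 .
$$
Letting $\epsilon\to0$ gives $\kappa_2\le\max\{0,(N-3r/2)/(N-r)\}\le1-r/(2N)$.

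(b) Let $\psi_1,\dots,\psi_4$ be the tetrahedral qubit states, whose squared overlaps are $1/3$. Put $Q_i=\psi_i\psi_i^\dagger\otimes I_{N/2}$, and give $\rho_i=2Q_i/N$ the label $i$. The balanced POVM $(Q_i/2)$ has margin $1/3$.

For a QNN, write $\sum_i\operatorname{Tr}P_iQ_i=N(1-\xi)$ and $T=\sum_iQ_iP_i$. Then $TT^\dagger\le2I$ and $\|T-I\|_2^2=N\xi$. Hence $\|T^\dagger T-I\|_2\le(1+\sqrt2)\sqrt{N\xi}$.

In an orthonormal basis $(u_a)$ adapted to $P$, we have $Tu_a=\psi_{i(a)}\otimes b_a$ with $b_a\in\mathbb C^{N/2}$. The Gram matrix $G$ of the $b_a$ has rank at most $N/2$. Comparing its entries with those of $T^\dagger T$ gives
$$
N/2\le\|G-I\|_2^2\le3(1+\sqrt2)^2N\xi ,
$$
so $\xi\ge1/35$. The mean probability of the correct label is $p=(1-\xi)/2$. The mean margin is at most $p-(1-p)/3=(1-2\xi)/3\le11/35$. ∎

## 4 Margins and Trace Distance

We return to the inequality of Hur and Park for two classes. The minimax theorem and trace-norm duality give
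$$
\gamma^*(S)=\min_{\alpha}\ \min_{t\in\mathbb R}\Big\|\sum_j\alpha_jy_j\rho_j-tI\Big\|_1,\tag{3}
$$
where $\alpha$ ranges over probability vectors. Uniform weights and $t=0$ give their upper bound on the mean margin. By Theorem 2.1, whenever $\delta\le1$, the reweighted quantity (3) determines the best *minimum* margin of a QNN up to a factor $1-\delta$. By Theorem 3.1, no such statement holds for $2N$ states.

If the decision threshold is trainable, the restriction to balanced POVMs costs at most a factor of two. Let $D$ be the trace-norm distance between the convex hulls of the two classes. By the minimax theorem, $D$ is the largest gap that any Hermitian contraction creates between their scores. Half the traceless part of an optimal contraction is again a contraction. So for $\delta<1$, some QNN creates a gap of at least $(1-\delta)D/2$.

## 5 Discussion

Below about $2^{n+1}$ training states, a binary QNN with an unrestricted unitary can match almost the whole margin of any balanced measurement. With four or more classes, the guarantee is a constant fraction, and it ends at about $2^n$ states. These are worst-case statements. The samples in Theorem 3.1 have small optimal margins, and typical samples may behave well far beyond the thresholds.

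Several questions remain. We do not know the true width of the transition at $2N$, or the best visibility for $k\ge4$. Theorem 3.1(b) makes the margin ratio arbitrarily small, but does not show that separability is lost. Finally, it would be useful to know what survives for circuits of limited depth.

## A Appendix

### A.1 Tools and Two Reductions

We use four known results.

**Lemma A.1** (Brouwer; Evans, 2010, §9.1). *Let $v$ be a continuous vector field on the closed unit ball of $\mathbb R^d$. If $\langle v(x),x\rangle\ge0$ on the sphere, then $v$ has a zero.*

**Lemma A.2** (Tropp, 2015, Theorem 4.1.1). *Let $Z$ be a combination of fixed complex $d_1\times d_2$ matrices with independent standard Gaussian coefficients. Then $\mathbb E\|Z\|_\sigma\le\sqrt{2v\ln(d_1+d_2)}$, where $v=\max(\|\mathbb EZZ^\dagger\|_\sigma,\|\mathbb EZ^\dagger Z\|_\sigma)$.*

**Lemma A.3** (Milman; Pajor and Tomczak-Jaegermann. See Vershynin, 2018, Theorem 9.4.2, and Ledoux and Talagrand, 1991, §3.3). *Let $g$ be a standard Gaussian vector in $\mathbb R^d$.*

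*(i) For a bounded set $K\ni0$ and $q\ge1$, there is a subspace of codimension at most $q$ in which every point of $K$ has norm at most $Cq^{-1/2}\,\mathbb E\sup_{z\in K}\langle g,z\rangle$.*

*(ii) For any seminorm $|\cdot|$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E|g|)^2/\epsilon^2)$ balls of radius $\epsilon$ in that seminorm.*

**Lemma A.4** (Meckes and Meckes, 2013). *If $f$ is $\ell$-Lipschitz on $\mathrm U(d)$ in the Frobenius norm, then under Haar measure $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-cdt^2/\ell^2}$.*

We may assume $X\ne0$. Let $\mathcal X=\{\mathbf H\in X^k:\sum_iH_i=0\}$, with the Frobenius inner product. The first reduction replaces equations by inequalities. Topological arguments for joint numerical ranges also appear in Gutkin et al. (2004).

**Lemma A.5.** *Let $\mathbf H\mapsto P(\mathbf H)$ be a continuous map from the unit ball of $\mathcal X$ to QNNs. Suppose that $\sum_i\operatorname{Tr}H_i(P_i(\mathbf H)-\nu F_i)\ge0$ on the sphere. Then some $P(\mathbf H)$ reproduces the balanced POVM $F$ with visibility $\nu$.*

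*Proof.* Apply Lemma A.1 to the orthogonal projection of $(P_i(\mathbf H)-\nu F_i)_i$ onto $\mathcal X$. At a zero, for each $H\in X$, the numbers $\operatorname{Tr}H(P_i-\nu F_i)$ do not depend on $i$. Their sum is $(1-\nu)\operatorname{Tr}H=0$, so they all vanish. ∎

For $k=2$, we identify $\mathcal X$ with $X$. The condition becomes $\operatorname{Tr}HP_1(H)\ge\nu\operatorname{Tr}HF_1$ on the unit sphere $\Sigma$ of $X$.

The second reduction removes the directions on which the sample is concentrated. Put $Y=X+\mathbb RI$, and let $(Y_s)$ be a Frobenius-orthonormal basis of $Y$. It has at most $2N$ elements. The *heavy subspace* $Q$ of dimension $q$ is spanned by the top $q$ eigenvectors of $\sum_sY_s^2$, a matrix of trace at most $2N$. The compressions $L_s=Q^\perp Y_sQ^\perp$ satisfy $L_s^2\le Q^\perp Y_s^2Q^\perp$. Therefore
$$
\sum_sL_s^2\le\frac{2N}{q}I,\qquad\Big\|\sum_st_sL_s\Big\|_2\le\|t\|_2 .\tag{4}
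$$

### A.2 Proof of Theorem 2.1

Put $p=N/2$. For $H\in\Sigma$, let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, and let $g_j=\lambda_j-\lambda_{j+1}$. Write $H'=H-\lambda_pI$ and $\lambda'_j=\lambda_j-\lambda_p$. Since $H$ is traceless,
$$
\operatorname{Tr}HF_1\le h(H):=\sum_{j\le p}\lambda_j=\tfrac12\|H'\|_1 .
$$

**Step 1: the flow.** Fix a smooth map $U:X\to\mathrm U(N)$ and a matrix $\Gamma\in\mathbb C^{N\times p}$ of full rank. Put $\Gamma_H=U(H)\Gamma$, and let $P^s(H)$ project onto the range of $e^{sH}\Gamma_H$. In an eigenbasis of $H$, the Cauchy–Binet formula gives
$$
\phi(s):=\tfrac12\ln\det(\Gamma_H^\dagger e^{2sH}\Gamma_H)=\tfrac12\ln\sum_{|\mathcal I|=p}|\det(\Gamma_H)_{\mathcal I}|^2\,e^{2s\sum_{i\in\mathcal I}\lambda_i}.
$$
This function is convex, and $\phi'(s)=\operatorname{Tr}HP^s(H)$. It is the function of Kempf and Ness (1979), whose limiting slope is the classical Hilbert–Mumford weight.

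Choose $\mathcal I$ greedily, keeping each row of $\Gamma_H$ that is independent of the earlier rows. Then $|\mathcal I\cap[j]|$ is the rank of the first $j$ rows. Write this rank as $\min(j,p)-d_j$. Summation by parts gives
$$
\lim_{s\to\infty}\operatorname{Tr}HP^s(H)\ge\sum_{i\in\mathcal I}\lambda_i=h(H)-\sum_{j<N}g_jd_j .
$$
It now suffices to choose $U$ and $\Gamma$ so that
$$
\sum_{j<N}g_jd_j<\delta\,h(H)\qquad\text{for every }H\in\Sigma.\tag{5}
$$
Indeed, the open sets $\{H\in\Sigma:\operatorname{Tr}HP^s(H)>\nu\operatorname{Tr}HF_1\}$ then increase with $s$ and cover $\Sigma$. By compactness, one of them is all of $\Sigma$, and Lemma A.5 applies.

**Step 2: general position.** We claim that, for almost every $\Gamma$,
$$
2d_j(d_j+|j-p|)\le m-1\qquad\text{whenever }H\in\Sigma\text{ and }g_j>0.\tag{6}
$$
On the open subset of $\Sigma$ where $g_j>0$, the span of the top $j$ eigenvectors varies smoothly. Cover this subset by countably many charts on which the span has a smooth orthonormal frame $V_j(H)$.

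The map $(H,\Gamma)\mapsto V_j(H)^\dagger U(H)\Gamma\in\mathbb C^{j\times p}$ is a submersion, because it is linear and onto in $\Gamma$. Matrices of rank $\min(j,p)-d$ form a manifold of real codimension $2d(d+|j-p|)$, and so does their preimage. If this codimension exceeds $m-1\ge\dim\Sigma$, the preimage has smaller dimension than the space of all $\Gamma$. Its projection to that space is then a null set. This proves (6).

In particular, $d_j\le\sqrt{m/2}$ whenever $g_j>0$. Also, $\lambda'_{N/4+1}-\lambda'_{3N/4}\le4\|H'\|_1/N$. Hence
$$
\sum_{N/4<j<3N/4}g_jd_j\le\frac{\sqrt{32m}}{N}\,h(H).\tag{7}
$$
If $m\le N/2$, then (6) makes all remaining terms zero. Taking $U\equiv I$ proves (5) with $\delta=6\sqrt m/N$.

For general $m<2N$, the remaining terms have $d_j\le3$. The next three steps eliminate those that belong to large eigenvalues. Put $q=\lfloor(2N-m)/16\rfloor\le N/8$. We may assume $q\ge1$, since otherwise (2) exceeds one for large $C$.

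**Step 3: a subspace that detects large eigenvalues.** We claim that there are a subspace $Q'$ of dimension $2q$, a number $\zeta>0$ and a number $\epsilon\le C\sqrt{N\ln N}/q$ with the following property. For every $K\in Y$ and every unit vector $x\perp Q'$,
$$
\|Q'Kx\|_2\le\zeta\|K\|_2\quad\Longrightarrow\quad\|Kx\|_2\le\epsilon\|K\|_2 .\tag{8}
$$

Let $Q$ be the heavy subspace of dimension $q$, and consider
$$
\mathcal K=\Big\{\sum_st_sL_sx:\ \|t\|_2\le1,\ \|x\|_2\le1\Big\}\subset\mathbb C^N\cong\mathbb R^{2N}.
$$
For a standard Gaussian $g\in\mathbb R^{2N}$, let $Z$ be the matrix with columns $L_sg$. Then $\sup_{z\in\mathcal K}\operatorname{Re}\langle g,z\rangle\le\|Z\|_\sigma$. Moreover,
$$
\mathbb EZZ^\dagger=2\sum_sL_s^2,\qquad\mathbb EZ^\dagger Z=2(\operatorname{Tr}L_sL_{s'})_{s,s'} .
$$
By (4) and Lemma A.2, $\mathbb E\|Z\|_\sigma\le C\sqrt{N\ln N/q}$. Lemma A.3(i) then provides $q$ vectors such that every point of $\mathcal K$ orthogonal to them has norm at most $\epsilon/2$, where $\epsilon=C\sqrt{N\ln N}/q$.

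Let $Q'$ contain these vectors and $Q$. Suppose that $\|K\|_2=1$ and that both $x$ and $Kx$ are orthogonal to $Q'$. Then $Kx=Q^\perp KQ^\perp x\in\mathcal K$, so $\|Kx\|_2\le\epsilon/2$. Compactness of the set of unit pairs $(K,x)$ now yields $\zeta>0$ satisfying (8).

**Step 4: the rotation.** The noninjective linear maps $Q'\to Q'^\perp$ form a finite union of manifolds of real codimension at least $2(N-4q+1)$. This exceeds $m\ge\dim X$. So for almost every linear map $J:Q'\to Q'^\perp$,
$$
T(H)=J+Q'^\perp H|_{Q'}
$$
is injective for *every* $H\in X$. Since $X$ is a linear space, this remains true after rescaling $J$, and we may assume $\|J\|_\sigma\le\zeta$.

The subspace $W(H)=Q'\oplus\operatorname{ran}T(H)$ has dimension $4q\le p$ and varies smoothly over the contractible space $X$. Thus it and its orthogonal complement have smooth global orthonormal frames. Consequently, there is a smooth $U$ with $U(H)W_0=W(H)$, where
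$$
W_0=\operatorname{span}\{e_a+e_{a+p}:1\le a\le4q\}.
$$
The matrix $I_p\oplus(-I_p)$ compresses to zero on $W_0$. Choose $\Gamma$ satisfying (6) and close to the first $p$ columns of the identity. Let $G(H)$ be the range of $\Gamma_H$, and put $R(H)=2G(H)-I$. For a close enough choice,
$$
\|W(H)R(H)W(H)\|_\sigma\le\tfrac14\qquad\text{for all }H.\tag{9}
$$

**Step 5: the extreme eigenvalues.** Fix $H\in\Sigma$, and drop it from the notation. A unit vector $x\perp W$ satisfies $Q'H'x=-J^\dagger x$. Also $\|H'\|_2\ge\|H\|_2=1$. Thus (8) gives
$$
\|W^\perp H'\|_\sigma=\|H'W^\perp\|_\sigma\le\epsilon\|H'\|_2\le2\epsilon h .
$$
Set $\theta=8\epsilon h$. Let $v$ be a unit vector in the span of the eigenvectors with $|\lambda'_j|\ge\theta$. Then $v=H'u$ with $\|u\|_2\le1/\theta$, so $\|W^\perp v\|_2\le1/4$. By (9),
$$
|\langle v,Rv\rangle|\le\tfrac14+\tfrac12+\tfrac1{16}<1 .
$$
Hence $v$ lies in neither $G$ nor $G^\perp$.

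If $j\le N/4$ and $\lambda'_j\ge\theta$, the span of the top $j$ eigenvectors meets $G^\perp$ trivially, so $d_j=0$. If $j\ge3N/4$ and $\lambda'_{j+1}\le-\theta$, the span of the bottom $N-j$ eigenvectors meets $G$ trivially, so again $d_j=0$.

In each of these two index ranges, the remaining gaps sum to at most $\theta$ and have $d_j\le3$. Together with (7), this gives
$$
\sum_jg_jd_j\le\Big(48\epsilon+\frac8{\sqrt N}\Big)h .
$$
So (5) holds with $\delta$ as in (2). ∎

### A.3 Proof of Theorem 2.2

Fix $k$ and $\eta$. All asymptotic statements refer to $N\to\infty$ and are uniform in $X$. For a QNN $P$, write
$$
D(\mathbf H)=\sum_i[H_i,P_i],\qquad\|\mathbf H\|_1=\sum_i\|H_i\|_1 .
$$

**Lemma A.6.** *There is $c_0=c_0(k,\eta)>0$ such that, for large $N$ and $\dim X\le(1-\eta)N$, some QNN $P$ satisfies*

*(i) $|\operatorname{Tr}HP_i|\le o(1)\|H\|_1$ for all $H\in X$ and all $i$;*

*(ii) $\|D(\mathbf H)\|_1\ge c_0\|\mathbf H\|_1$ for all $\mathbf H\in\mathcal X$.*

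We first deduce the theorem. The matrix $D=D(\mathbf H)$ is anti-Hermitian. So is $K=D(D^\dagger D+\xi I)^{-1/2}$, which for $\xi>0$ is a contraction depending continuously on $\mathbf H$. For small $\xi$, everywhere on the unit sphere of $\mathcal X$,
$$
\sum_i\operatorname{Tr}H_i[K,P_i]=-\operatorname{Tr}KD\ge\tfrac12\|D\|_1 .
$$
Put $P_i(\mathbf H)=e^{tK}P_ie^{-tK}$ with $t=c_0/8$. This differs from $P_i+t[K,P_i]$ by at most $2t^2$ in spectral norm. On the sphere, therefore,
$$
\sum_i\operatorname{Tr}H_iP_i(\mathbf H)\ge\big(c_0^2/32-o(1)\big)\|\mathbf H\|_1 .
$$
Since $\sum_i\operatorname{Tr}H_iF_i\le\|\mathbf H\|_1$, Lemma A.5 applies with $\nu_0=c_0^2/64$ for large $N$. It remains to prove Lemma A.6.

**Step 1: small nets.** Let $Q$ be the heavy subspace of dimension $q=\lceil\sqrt N\rceil$. Define
$$
\mathcal L=\{Q^\perp HQ^\perp:H\in Y,\ \|H\|_1\le1\}.
$$
This set lies in a real linear space of dimension at most $N$. By (4) and Lemma A.2, $\mathbb E\|\sum_sg_sL_s\|_\sigma\le C\sqrt{N\ln N/q}$ for standard Gaussians $g_s$.

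Since $\|H\|_2\le\|H\|_1$, Lemma A.3(ii) covers $\mathcal L$ by $\exp(C\sqrt N\ln N/\epsilon^2)$ spectral balls of radius $\epsilon$. Two elements in the same ball satisfy $\|L-L'\|_2^2\le\|L-L'\|_\sigma\|L-L'\|_1\le4\epsilon$. So at every fixed scale, every subset of $\mathcal L$ contains a Frobenius net of size $e^{o(N)}$.

**Step 2: the measurement.** We set $P_i=P'_i+P''_i+P'''_i$, where the three parts act on orthogonal subspaces.

First, let $P'_1,\dots,P'_k$ be Haar-random, mutually orthogonal projections in $Q^\perp$, each of rank $N/(2k)$. Their sum $E$ has rank $N/2$.

Second, let $z_{1,0},\dots,z_{q,0}$ be an orthonormal basis of $Q$. Choose vectors $z_{a,l}$, for $a\le q$ and $1\le l<k$, in lexicographic order. Each is uniform among the unit vectors of $(Q+E)^\perp$ that are orthogonal to the earlier choices and satisfy
$$
\operatorname{Re}\langle Hz_{a,0},z_{a,l}\rangle=0\qquad\text{for all }H\in X.\tag{10}
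$$
These conditions define a real subspace of dimension at least $N-2kq-m\ge d:=\eta N/2$. Let $(\chi_{il})$ be a real $k\times k$ Hadamard matrix with columns indexed by $0\le l<k$ and with $\chi_{i0}=1$. Let $P''_i$ project onto the span of the $q$ vectors $\sum_l\chi_{il}z_{a,l}$.

Third, split the remaining subspace $E'$, of dimension $N/2-kq$, into $k$ Haar-random parts $P'''_i$ of equal rank. Each $P_i$ now has rank $N/k$.

**Step 3: proof of (i).** Let $H\in X$ with $\|H\|_1\le1$, and put $L=Q^\perp HQ^\perp$. By (10) and $\operatorname{Tr}H=0$,
$$
\operatorname{Tr}HP_i=\operatorname{Tr}L\Big(P'_i-\frac Ek\Big)+\operatorname{Tr}L\Big(P'''_i-\frac{E'}k\Big)+\frac2k\sum_{1\le l<l'}\chi_{il}\chi_{il'}\sum_a\operatorname{Re}\langle Lz_{a,l},z_{a,l'}\rangle .
$$

For fixed $L$, each of the first two terms has mean zero and is $2\|L\|_2$-Lipschitz in the relevant Haar unitary. For the second term we condition on the earlier choices. By Lemma A.4, the maximum absolute value of either term over an $\epsilon$-net from Step 1 has expectation $o(1)$.

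The same lemma bounds the second moment by $C\|L\|_2^2/N$. Summing over an orthonormal basis shows that either term, as a linear functional on the span of $\mathcal L$, has expected norm at most $C$. Its expected supremum over $\mathcal L$ is thus at most $o(1)+C\epsilon$ for every fixed $\epsilon$, and hence is $o(1)$.

In the last term, the sum over $a$ has martingale increments, because each $z_{a,l'}$ is symmetric given the past. Its second moment is at most
$$
d^{-1}\sum_a\mathbb E\|Lz_{a,l}\|_2^2\le2q\|L\|_2^2/d^2 .
$$
Summing over $L=L_s$ shows that, as a functional of $H\in Y$, it has expected squared norm at most $2qN/d^2=o(1)$. By Markov's inequality, (i) holds with probability $1-o(1)$.

**Step 4: the compressed block.** We claim that for every fixed $\tau\in(0,1)$ there is $\beta=\beta(k,\tau)>0$ such that, with probability $1-o(1)$,
$$
L\in\mathcal L,\quad\operatorname{Tr}L=0,\quad\|L\|_1\ge\tau\quad\Longrightarrow\quad\|P'_iLP'_j\|_1\ge\beta\ \text{ for all }i\ne j.\tag{11}
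$$

On matrices over $Q^\perp$, the linear map $L\mapsto\mathbb EP'_iLP'_j$ commutes with unitary conjugation. It sends the identity to zero and has trace $(N/2k)^2$. By Schur's lemma, it multiplies traceless matrices by
$$
\frac{(N/2k)^2}{(N-q)^2-1}\ge\alpha:=\frac1{4k^2}.
$$
Jensen's inequality gives $\mathbb E\|P'_iLP'_j\|_r\ge\alpha\|L\|_r$ for $r=1,2$. By Hölder's inequality, both norms are $2\|L\|_2$-Lipschitz in the Haar unitary.

Split the matrices in (11) according to whether $\|L\|_2\le\theta$, for a constant $\theta$ to be chosen.

- Those with $\|L\|_2\le\theta$ contain a trace-norm $(\alpha\tau/4)$-net of size at most $(C/\alpha\tau)^N$. At each net point, $\|P'_iLP'_j\|_1\ge\alpha\tau/2$ except with probability $2\exp(-cN\alpha^2\tau^2/\theta^2)$. Choose $\theta$ small enough for the union bound.
- Those with $\|L\|_2>\theta$ contain a Frobenius $(\alpha\theta/4)$-net of size $e^{o(N)}$. At each net point, $\|P'_iLP'_j\|_2\ge\alpha\theta/2$ except with probability $2e^{-cN\alpha^2}$.

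This proves (11) with $\beta=\alpha\min(\tau,\theta)/4$.

**Step 5: the off-diagonal block.** We claim that there is $c_1=c_1(\eta)>0$ such that, with probability $1-o(1)$,
$$
\|EB\|_1\ge\tfrac12c_1\|B\|_1\qquad\text{for all }B=Q^\perp HQ,\ H\in X.\tag{12}
$$

For a fixed unit vector $x\in Q^\perp$, the variable $\|Ex\|_2^2$ has law $\operatorname{Beta}(N/2,N/2-q)$. Hence $\Pr(\|Ex\|_2\le2c_1)\le(4c_1)^N$.

For fixed $v\in Q$, the real space $\{Q^\perp Hv:H\in X\}$ has dimension at most $(1-\eta)N$. Its sphere has a $c_1$-net of size at most $(3/c_1)^{(1-\eta)N}$. So $\|Ex\|_2\ge c_1\|x\|_2$ throughout this space, except with probability $(12c_1^\eta)^N$. This is at most $e^{-N}$ for small $c_1$.

Take a union bound over a $(1/N)$-net of the sphere of $Q$, which has size at most $(3N)^{2q}=e^{o(N)}$. For all $B$ and all unit $v\in Q$, we obtain
$$
\|EBv\|_2\ge c_1\|Bv\|_2-2\|B\|_\sigma/N .
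$$
The min–max formula transfers this inequality to each of the $q$ singular values. Summing gives $\|EB\|_1\ge(c_1-2q/N)\|B\|_1$, which proves (12).

**Step 6: proof of (ii).** Let $\mathbf H\in\mathcal X$ be nonzero. Subtract from each $H_i$ the multiple of $I$ that makes its compression to $Q^\perp$ traceless, and call the result $\tilde H_i$. This changes neither $D$ nor the condition that the matrices sum to zero. Since $H_i$ is the traceless part of $\tilde H_i$, we have $\|H_i\|_1\le2\|\tilde H_i\|_1$.

Normalize so that $\sum_i\|\tilde H_i\|_1=1$, and write
$$
\tilde H_i=G_i+B_i+B_i^\dagger+M_i,\qquad G_i=Q\tilde H_iQ,\quad B_i=Q^\perp H_iQ,\quad M_i=Q^\perp\tilde H_iQ^\perp .
$$
Suppose that $\|D\|_1<\beta$. We bound the three kinds of blocks in turn.

We have $P'_iDP'_j=P'_i(M_j-M_i)P'_j$ and $M_j-M_i\in\mathcal L$. By (11), $\|M_j-M_i\|_1<\tau$. Since $\sum_iM_i=0$, it follows that $\|M_i\|_1<\tau$. Therefore
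$$
D_1=\sum_i[\tilde H_i-M_i,P_i]\quad\text{satisfies}\quad\|D_1\|_1\le\|D\|_1+2k\tau .
$$

For $1\le l<k$, put $Z_l=\sum_az_{a,l}z_{a,0}^\dagger$. Then $QP_iZ_l=\chi_{il}Q/k$ and $QZ_l=0$, and $E$ commutes with each $P_i$. Hence
$$
ED_1Z_l=\frac1k\sum_i\chi_{il}EB_i .
$$
The corresponding sum for $l=0$ vanishes, because $\sum_iB_i=0$. Inverting the Hadamard matrix gives $\|EB_i\|_1\le k\|D_1\|_1$. By (12), $\|B_i\|_1\le2k\|D_1\|_1/c_1$.

Finally, $D_2=\sum_i[G_i,P_i]$ satisfies $\|D_2\|_1\le\|D_1\|_1+4\sum_i\|B_i\|_1$. We also have $QD_2Z_l=k^{-1}\sum_i\chi_{il}G_i$, so the same inversion gives $\|G_i\|_1\le k\|D_2\|_1$.

Adding these bounds yields
$$
1\le C_1\big(\|D\|_1+\tau\big),
$$
where $C_1\ge1$ depends only on $k$ and $c_1$. We now fix $\tau=1/(2C_1)$ in Step 4. In every case, $\|D\|_1\ge\min\{\beta,1/(2C_1)\}$, while $\|\mathbf H\|_1\le2$. This is (ii).

The events of Steps 3–5 hold together with probability $1-o(1)$. This proves Lemma A.6 and Theorem 2.2. ∎
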